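# The Sum Rate of Three-Terminal Interactive Lossy Source Coding Cannot Be Approximated Within Any Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-terminal interactive lossy source coding problem of Rey Vega, Piantanida and Hero is considered for finite memoryless sources, with the alphabets, the source law and the distortion measure given as input. A single distortion constraint is imposed: node 1 reproduces the source of node 2 under a $\{0,1\}$-valued measure, and node 3 is a helper. We prove that, for every integer $L\ge4$, no algorithm can distinguish two kinds of instances. In the first, zero distortion is achievable in one round at a sum rate of 3 bits. In the second, no code of sum rate $L$, with any number of rounds, reaches distortion $1/2-1/L$. Hence no algorithm approximates the minimum sum rate on all instances within a constant factor. Every computable inner or outer bound is off by arbitrarily large factors on some instances, so Kaspi's two-terminal theorem has no computable three-terminal counterpart, even an approximate one. The proof uses the undecidability of subgroup tests and the polynomial Freiman–Ruzsa theorem.

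## I. Introduction

### A. Motivation and related works

Interactive source coding between two terminals is well understood. Kaspi [2] gave a single-letter rate-distortion region for each finite number of rounds. Ma and Ishwar [3] and Braverman and Rao [4] developed the corresponding theory for function computation, where the amortized rate equals an information cost.

Rey Vega, Piantanida and Hero [1] posed the problem for three terminals that take turns on a noiseless broadcast channel. They derived a general inner bound, proved it tight in five special cases, and left the general region open. The related search for a multiparty notion of information cost has been pursued in communication complexity [6], [7], where a characterization up to constant factors would already be valuable.

There are now good reasons to doubt that exact answers exist. Li [8] proved that network coding is undecidable, and Yashfe [9] proved the same for membership in the closed entropic cone. Using $\mathrm{MIP}^*=\mathrm{RE}$ [12], Wydaeghe [10] constructed Gaussian networks with noncomputable capacity. That paper also surveys recent results on exact values and additive approximation for discrete relay and interference channels. For quantum channels, see [11].

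An additive gap, however, does not exclude an approximate theory. Grouping source letters magnifies a small gap to any number of bits, but leaves the ratio of the two rates unchanged. We therefore ask whether any computable expression captures the three-terminal sum rate within some factor.

### B. Main contributions

**Inapproximability.** The answer is negative. For instances with unrestricted finite alphabets, Theorem 1 shows that a sum rate of 3 bits cannot be distinguished from an arbitrarily large one. This holds in the model of [1] with only the constraint $D_{12}$ active, that is, for Kaspi's problem with one demand and one helper. To our knowledge, multiplicative inapproximability by every factor was not known for any classical memoryless source network with a fixed number of terminals.

**Bounds and block lengths.** We deduce that every computable bound on the sum rate, upper or lower, has unbounded multiplicative loss. We also deduce that the block length needed to come within any fixed factor of the optimum has no computable bound.

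Section II formulates the problem. Section III gives the main theorem and the construction. Section IV compares it with known cases, and Section V derives the consequences. Sections VI and VII discuss the limitations and conclude. The main proofs are in the appendices.

*Notation.* We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2, and $h_2$ is the binary entropy function. Ranks and inner products $\langle\cdot,\cdot\rangle$ are over $\mathbb F_2$. For a block matrix $\Lambda$, the submatrix with block rows in $A$ and block columns in $S$ is $\Lambda[A,S]$.

## II. Problem Formulation

**Definition 1 (Instance).** An instance consists of finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal X_3,\hat{\mathcal X}_2$, a rational pmf $p_{X_1X_2X_3}$, and a distortion measure $d:\mathcal X_2\times\hat{\mathcal X}_2\to\{0,1\}$ under which every source letter has a reconstruction of zero distortion.

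**Definition 2 (Interactive code [1]).** Node $i$ observes $X_i^n$, the triples being i.i.d. In each of $K$ rounds, nodes 1, 2, 3 broadcast one message each, in that order. A message lies in a fixed finite set and is a function of the sender's source and the earlier messages. Finally, node 1 computes $\hat X_2^n$ from $X_1^n$ and the transcript. The sum rate is $1/n$ times the logarithm of the product of the sizes of all message sets. The distortion is $\frac1n\sum_t\mathbb E\,d(X_{2,t},\hat X_{2,t})$.

This is the problem of [1] with the other five distortion constraints inactive.

**Definition 3 (Minimum sum rate).** $R(D,K)$ is the infimum of all $R$ such that, for every $\epsilon>0$ and all large $n$, some $K$-round code has sum rate at most $R+\epsilon$ and distortion at most $D+\epsilon$. We put $R(D,\infty)=\inf_K R(D,K)$.

These quantities are finite for all $D\ge0$.

**Definition 4 (Easy and hard instances).** An instance is *easy* if $R(0,1)\le3$. For an integer $L\ge4$, it is *$L$-hard* if no code, of any length and with any number of rounds, has sum rate at most $L$ and distortion at most $1/2-1/L$.

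Thus, for every $K\in\{1,2,\dots,\infty\}$ and $0\le D<1/2-1/L$,

$$
\text{easy}\ \Rightarrow\ R(D,K)\le3,\qquad L\text{-hard}\ \Rightarrow\ R(D,K)\ge L. \tag{1}
$$

## III. Inapproximability of the Sum Rate

**Theorem 1.** *Let $L\ge4$ be an integer. No algorithm halts on every $L$-hard instance and on no easy instance. In particular, no algorithm distinguishes easy instances from $L$-hard ones.*

### A. Subgroup tests

A *subgroup test* [13] consists of a finitely generated free group and a probability distribution on finitely many challenges. Each challenge accepts or rejects a subgroup according to which words of a given finite list it contains.

Let $B_\rho$ be the set of reduced words of length at most $\rho$. Fix $k\ge1$ such that $B_k$ contains all the listed words. A point $i$ of a finite action of the free group is *legal* if its stabilizer passes every challenge of positive probability. Legality depends only on $\{w\in B_k:wi=i\}$.

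We use the following consequence of [14, Theorem 1.1] and Main Theorem II of [13].

**Theorem A (Bowen, Chapman, Lubotzky and Vidick).** *There is an algorithm that maps each Turing machine to a subgroup test with the following properties.*

1. *If the machine halts, there is a nonempty finite action all of whose points are legal.*
2. *Otherwise, there is $\theta>0$ such that in every nonempty finite action at least a fraction $\theta$ of the points is illegal.*

### B. The source and the distortion measure

Fix a subgroup test. Let $r$ be a positive multiple of $k$, and let $N=|B_{2r}|$.

A *chart of radius $r$* is an action of the free group on $[N]$ together with a coloring $\mathrm{col}:[N]\to[\,|B_k|\,]$. The point $1$ is its *root*. Every point $i\in B_r\cdot1$ is required to be legal and to satisfy

$$
\mathrm{col}(wi)=\mathrm{col}(i)\ \Rightarrow\ wi=i\qquad(w\in B_k). \tag{2}
$$

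Given labels $\gamma=(\gamma_i)_{i\in[N]}$ from any set, the *pattern of radius $\rho$ at $i$* is

$$
p_\rho(i)=\big(\mathrm{col}(ui),\gamma_{ui}\big)_{u\in B_\rho}.
$$

Suppose that a chart of radius $r$ exists. Let $m,\lambda$ be positive integers. Identify $Z=\mathbb F_{2^m}$ with $\mathbb F_2^m$, and put

$$
e(z)=(z,z^3)\in\mathbb F_2^{2m}.
$$

On sequences, $e$ acts letter by letter. Let $F$ be any $\mathbb F_2$-valued function on the patterns of radius $r$ with labels in $Z$. Encode the charts injectively by nonzero binary strings $\mathrm{code}(\tau)$, whose common length does not depend on $m$. For a chart $\tau$ and labels $\gamma\in Z^N$, define the binary vector

$$
\Gamma(\tau,\gamma)=\Big(\mathrm{code}(\tau),\ \big(e(\gamma_i)\big)_{i\in[N]},\ \big(F(p_r(v\cdot1))\big)_{v\in B_r}\Big)\in\mathbb F_2^q. \tag{3}
$$

Draw $z\in Z$, $x\in\mathbb F_2^{2m}$, $T\in\mathbb F_2^q$ and $H\in\mathbb F_2^{\lambda\times2m}$ independently and uniformly. Put $y=x+e(z)$ and $\ell=He(z)$. The sources are

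$$
X_1=z,\qquad X_2=(x,T,H,\ell),\qquad X_3=(y,T), \tag{4}
$$

each with its support as its alphabet. A reconstruction is a triple $(\tau,\gamma,\beta)$ with $\beta\in\mathbb F_2$. Its distortion is $0$ if

$$
He(\gamma_1)=\ell\quad\text{and}\quad\beta=\langle T,\Gamma(\tau,\gamma)\rangle, \tag{5}
$$

and $1$ otherwise. Condition (5) involves only $X_2$ and the reconstruction. Call this instance $\mathcal I(r,m,\lambda,F)$.

Before stating its properties, we describe the idea. At each time, node 1 must exhibit a labelled chart whose root carries its current letter, together with one parity of $\Gamma$ that is specified only to the other nodes. Suppose the remaining labels are node 1's letters at other times. Then nodes 2 and 3 hold additive shares of the middle part of (3). They can supply the parity once they are told the bits $F(p_r(\cdot))$.

If the time indices can be arranged into a legal finite action, the charts overlap so much that one such bit per time suffices. In case 2 of Theorem A, the number of different patterns per time must instead grow exponentially with $r$.

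**Theorem 2.** *Fix a subgroup test.*

1. *If some nonempty finite action has only legal points, then charts of every radius exist and every instance $\mathcal I(r,m,\lambda,F)$ is easy.*
2. *Suppose that charts of every radius exist, and that for some $\theta>0$ every nonempty finite action has at least a fraction $\theta$ of illegal points. Then for every integer $L\ge4$, some instance $\mathcal I(r,m,\lambda,F)$ is $L$-hard.*

The proof is given in Appendix C, using the results of Appendices A and B.

*Proof of Theorem 1.* Suppose that such an algorithm exists. Given a Turing machine, compute the test of Theorem A. In parallel, search for a radius with no chart and run the algorithm on all the instances $\mathcal I(r,m,\lambda,F)$. By Theorem 2, one of these computations stops if and only if the machine does not halt. The nonhalting machines would then be recursively enumerable, which is false. ∎

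*Remark 1.* In these instances, distortion $1/2$ requires no communication: node 1 sets $\gamma_1=z$ and $\beta=0$. In an $L$-hard instance, $L$ bits per letter improve on this blind guess by less than $1/L$.

*Remark 2.* Several ingredients come from earlier work. Sending the same parity of two shares is the device of Körner and Marton [16]. Letting many repetitions share one costly event, by placing their questions inside each answer, is inspired by Feige and Verbitsky [17] and by Hązła, Holenstein and Rao [18]. The linearization step of the converse adapts an argument of Gowers [19]. Lemma 4 uses the linearity test [20], [21] and Kalai's test for dictatorships [22].

## IV. Known Cases and Related Work

The following cases show that little can be removed from the setting of Theorem 1.

*1) Two terminals [2], [5].* Without node 3, Kaspi's theorem gives a single-letter formula for each $K$. For zero-error function computation, Braverman and Schneider showed that two-party information complexity is computable even with unlimited rounds.

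*2) One transmitting terminal [23].* In the Heegard–Berger problem with two decoders, the optimal rate lies between the larger of two Wyner–Ziv rates and their sum. A single-letter expression is therefore always within a factor of 2, however difficult the exact value may be.

*3) A restricted helper [24].* If the helper sends one message at the start and the sources obey a suitable Markov chain, the region is single-letter. In our easy instances the helper also sends one message, but only after hearing node 1.

## V. New Results on Bounds and Block Lengths

In Corollaries 1 and 2, fix $D\in[0,1/2)$ and $K\in\{1,2,\dots,\infty\}$.

### A. Approximate characterizations

**Corollary 1.** *Let $\varphi,\psi:\mathbb R\to\mathbb R$ be nondecreasing, with $\varphi(a)\to\infty$ as $a\to\infty$. No algorithm computes from every instance a rational number $a$ such that*

$$
\varphi(a)\le R(D,K)\le\psi(a).
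$$

*In particular, $R(D,K)$ cannot be approximated within any constant factor, even if a constant additive error is also allowed.*

*Proof.* Choose an integer $a_0$ with $\varphi(a_0)>3$. Then choose $L>\psi(a_0)$ with $D<1/2-1/L$. By (1), easy instances give $a<a_0$ and $L$-hard instances give $a>a_0$. This contradicts Theorem 1. ∎

### B. Inner and outer bounds

Call a function $\Psi$ of the instance *effective* if an algorithm, given the instance, lists rationals whose supremum is $\Psi$. This includes every function computable to arbitrary precision. It also includes the limit of any computable hierarchy of converse bounds.

**Corollary 2.** *Let $\Psi$ be effective, and let $M>0$.*

1. *If $\Psi\le R(D,K)$ on all instances, then some instance has $\Psi\le3$ and $R(D,K)>M$.*
2. *If $\Psi\ge R(D,K)$ on all instances, then some instance has $R(D,K)\le3$ and $\Psi>M$.*

*Proof.* Take $L>\max\{M,3\}$ with $D<1/2-1/L$. In case 1, the set $\{\Psi>3\}$ is recursively enumerable and contains no easy instance. By Theorem 1 it misses an $L$-hard instance. In case 2, the set $\{\Psi>M\}$ is recursively enumerable and contains every $L$-hard instance. By Theorem 1 it contains an easy one. ∎

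For finite $K$, case 2 covers the inner bound of [1] under any computable restriction on its auxiliary alphabets. It also covers every computable improvement of that bound.

### C. Block lengths

**Corollary 3.** *Let $L\ge4$, and let $n_0$ be a computable positive integer function of the instance. There is an easy instance for which no code of length at most $n_0$, with any number of rounds, has sum rate at most $L$ and distortion at most $1/2-1/L$.*

*Proof.* A code of length $n$ and sum rate at most $L$ has at most $nL$ nontrivial messages. The stated property is therefore decidable by exhaustive search. It holds for all $L$-hard instances, so by Theorem 1 it holds for an easy one. ∎

*Remark 3.* For $n_0=1$, this gives a task with amortized cost at most 3 bits and arbitrarily large one-shot cost. With two terminals, amortized cost $R$ yields a one-shot protocol of $2^{O(R+1)}$ bits with any fixed additional error [4], [25].

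## VI. Discussion

Theorem 1 concerns algorithms that must handle all instances. The alphabets in the construction are very large and depend on $L$. The theorem says nothing about a fixed alphabet, Hamming distortion or Gaussian sources, and it is consistent with the special cases solved in [1].

Two questions remain open. First, our distortion measure allows many correct reconstructions of each letter. We do not know whether the theorem holds when node 1 must compute a prescribed function of the sources. Second, our easy instances use a message from the decoder. We do not know whether the sum rate can be approximated within a constant factor when the decoder is silent.

## VII. Summary

With one distortion constraint and one helper, no algorithm can tell whether the three-terminal interactive problem on arbitrary finite alphabets needs 3 bits per letter or arbitrarily many. Every computable bound on its sum rate therefore loses an unbounded factor. Computable characterizations, exact or approximate, must restrict the class of sources or distortion measures.

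## Appendix A. Additive Tools and Related Results

**Lemma 1 (The map $e$).**

1. *If $e(a)+e(b)+e(c)+e(d)=0$, then $a\in\{b,c,d\}$.*
2. *For uniform $z\in Z$ and $\zeta\ne0$, we have $|\mathbb E(-1)^{\langle\zeta,e(z)\rangle}|\le2^{1-m/2}$.*
3. *For uniform $z\in Z^n$, a matrix $M$ of rank $\rho$ and any $c$, we have $\Pr\{Me(z)=c\}\le3^n2^{-\rho/4}$.*

*Proof.* For part 1, substitute $d=a+b+c$ in the sum of cubes. This gives $(a+b)(b+c)(c+a)=0$, and $b=c$ implies $a=d$. Part 2 is Weil's bound for polynomials of degree 1 or 3 [26, Theorem 5.38].

For part 3, put the system in echelon form. There are then $\rho_s\le2m$ equations whose last nonzero block is $s$, these equations are independent on block $s$, and $\sum_s\rho_s=\rho$. Given $z_1,\dots,z_{s-1}$, part 2 shows that they hold with probability at most $2^{-\rho_s}+2^{1-m/2}\le3\cdot2^{-\rho_s/4}$. Multiply over $s$. ∎

The next statement is the Balog–Szemerédi–Gowers theorem [27, Section 2.5] followed by the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [15, Theorem 1.2].

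**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$, and let $\mathcal S$ be a nonempty subset of a finite $\mathbb F_2$-vector space with at least $\eta|\mathcal S|^3$ quadruples summing to zero. Then there is a subspace $U$ with $|U|\le|\mathcal S|$, one of whose cosets contains at least $\eta^C|\mathcal S|$ points of $\mathcal S$.*

Call a map from $Z^{n'}$ to patterns of radius $r$ *affine* if its colors are constant and its labels are affine functions of $e(z)$.

**Lemma 3 (Choice of $F$).** *Fix the test, the radius $r$, and integers $k_0\ge2$ and $k_1\ge1$. For every large $m$ there is an $F$ with the following property. Let $n',n''\le k_1$, and let $z\in Z^{n'}$ be uniform. Let $p^1,\dots,p^{n''}$ be affine maps such that*

$$
\max_p\Pr\{p^1(z)=p\}\le2^{-m},\qquad\Pr\{p^1(z)=p^i(z)\}\le3\cdot2^{-m/(4k_0)}\quad(i\ne1). \tag{6}
$$

*Then, for every $\zeta$,*

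$$
\Big|\mathbb E_z(-1)^{\sum_iF(p^i(z))+\langle\zeta,e(z)\rangle}\Big|\le2^{-m/(5k_0)}. \tag{7}
$$

*Proof.* Choose $F$ uniformly at random. Fix the maps and $\zeta$, and let $Y$ be the expectation in (7). Put $\pi(p)=\sum_i\Pr\{p^i(z)=p\}$, and call $p$ heavy if $\pi(p)>2^{-m/2}$. There are at most $k_12^{m/2}$ heavy patterns. Condition on the values of $F$ at them.

If $p^1(z)$ is not heavy and differs from every other $p^i(z)$, the term indexed by $z$ has mean zero over $F$. Hence, by (6),

$$
|\mathbb E_FY|\le k_12^{-m/2}+3k_12^{-m/(4k_0)}.
$$

Changing $F$ at a nonheavy $p$ changes $Y$ by at most $2\pi(p)$. The squares of these bounds sum to at most $4k_12^{-m/2}$. McDiarmid's inequality [28] gives

$$
\Pr\{|Y-\mathbb E_FY|>2^{-m/8}\}\le2\exp\big(-2^{m/4}/(2k_1)\big).
$$

There are only $2^{O(m^2)}$ choices of the maps and $\zeta$. For large $m$, some $F$ therefore satisfies $|Y|\le(4k_1+1)2^{-m/(4k_0)}\le2^{-m/(5k_0)}$ for all of them. ∎

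## Appendix B. Two Structural Lemmas

### A. Matrices that split across every cut

**Lemma 4.** *Let $\Lambda$ be a matrix of $\mu\times\mu$ blocks, with block rows indexed by $\mathcal J$ and block columns by $[n]$. Let $a>0$. Suppose that for every $S\subseteq[n]$ there is $\Theta(S)\subseteq\mathcal J$ with*

$$
\operatorname{rank}\Lambda[\Theta(S),S^c]\le a,\qquad\operatorname{rank}\Lambda[\mathcal J\setminus\Theta(S),S]\le a. \tag{8}
$$

*Then for every $\epsilon\in(0,1)$ we can write $\Lambda=\Lambda'+\Lambda''$, where each block row of $\Lambda'$ has at most one nonzero block and*

$$
\operatorname{rank}\Lambda''\le\epsilon\mu(|\mathcal J|+n)+8000a/\epsilon^2 .
$$

*Proof.* Condition (8) is symmetric under complementation, so we may assume that $\Theta(S^c)=\mathcal J\setminus\Theta(S)$.

*1) Removing rows of small rank.* Choose $\mathcal J_0\subseteq\mathcal J$ to maximize $\epsilon\mu|\mathcal J_0|-\operatorname{rank}\Lambda[\mathcal J_0,[n]]$. These rows have rank at most $\epsilon\mu|\mathcal J|$, and we put them in $\Lambda''$. By maximality, every subset $\mathcal K$ of $\mathcal J_1=\mathcal J\setminus\mathcal J_0$ has rank at least $\epsilon\mu|\mathcal K|$.

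If $S_1\cap S_2\cap S_3=\emptyset$, the three complements cover all columns. The rows in $\bigcap_i\Theta(S_i)$ then have rank at most $3a$, so

$$
\big|\mathcal J_1\cap\Theta(S_1)\cap\Theta(S_2)\cap\Theta(S_3)\big|\le\frac{3a}{\epsilon\mu}. \tag{9}
$$

*2) Assigning a column to each row.* For $j\in\mathcal J_1$, let $f_j(S)=-1$ if $j\in\Theta(S)$, and $f_j(S)=1$ otherwise. Since $f_j(S^c)=-f_j(S)$, the expansion of $f_j$ in the characters $\chi_A(S)=(-1)^{|A\cap S|}$ involves only sets $A$ of odd size.

Consider two random triples with empty intersection.

- In the first, $S_1,S_2$ are independent and uniform, and $S_3=S_1\triangle S_2$.
- In the second, each element of $[n]$ is placed independently in one or two of the three sets, uniformly among the six possibilities.

In both, each $S_i$ is uniform. Let $u_j$ and $u_j'$ be the respective probabilities that $f_j=-1$ on all three sets. By (9), $\sum_j(u_j+u_j')\le6a/(\epsilon\mu)$.

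Expanding $\prod_i(1-f_j(S_i))/2$ gives $u_j=\frac18\big(1-\sum_A\hat f_j(A)^3\big)$. Thus $\hat f_j(A)\ge1-8u_j$ for some $A$, and $\Pr\{f_j\ne\chi_A\}\le4u_j$.

Under the second triple, the function $\chi_A$ equals $-1$ on all three sets with probability $\frac18\big(1+3(-1/3)^{|A|}\big)$ when $|A|$ is odd. This is at least $1/9$ for odd $|A|\ge3$, in which case $u_j'\ge1/9-12u_j$.

Consequently, if $u_j+u_j'<1/108$, then $A$ is a singleton $\{s(j)\}$. For the other $j$, choose $s(j)$ arbitrarily. In every case,

$$
\Pr\{f_j\ne\chi_{\{s(j)\}}\}\le108(u_j+u_j').
$$

*3) Every cut has small rank.* Group the rows of $\mathcal J_1$ according to $s(j)$. This gives a matrix $\Xi$ whose block rows and block columns are both indexed by $[n]$. Put $\Phi(P)=\operatorname{rank}\Xi[P,P^c]$. By (8) and step 2, for uniform $S$,

$$
\mathbb E\,\Phi(S)\le a+108\mu\cdot\frac{6a}{\epsilon\mu}\le\frac{649a}{\epsilon}.
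$$

Fix $P$. The matrix $\Xi[P\cap S,P^c\setminus S]$ is a submatrix of $\Xi[S,S^c]$. Its expected rank is at least $\Phi(P)/4$: each row of a row basis survives with probability $1/2$, and after that so does each column of a column basis. Hence

$$
\Phi(P)\le a':=2600a/\epsilon\qquad\text{for all }P.
$$

*4) Removing the off-diagonal blocks.* Choose $P$ to maximize $\Phi(P)-|P|a'/(\epsilon n)$. Then $|P|\le\epsilon n$. For $s\notin P$, put

$$
g_s=\Phi(P\cup\{s\})-\operatorname{rank}\Xi[P,P^c\setminus\{s\}],\qquad l_s=\Phi(P)-\operatorname{rank}\Xi[P,P^c\setminus\{s\}].
$$

Maximality gives $g_s-l_s\le a'/(\epsilon n)$. Submodularity of rank gives $\sum_sl_s\le\Phi(P)\le a'$. Therefore $\sum_sg_s\le2a'/\epsilon$.

By the definition of $g_s$, there are matrices $M_s,E_s$ with

$$
\Xi[\{s\},P^c\setminus\{s\}]=M_s\,\Xi[P,P^c\setminus\{s\}]+E_s,\qquad\operatorname{rank}E_s\le g_s .
$$

Extend $E_s$ by zero on column $s$. Let $\Xi''$ agree with $\Xi$ on the block rows in $P$ and on the block columns in $P$. For $s\notin P$, set $\Xi''[\{s\},P^c]=M_s\Xi[P,P^c]+E_s$. Then $\Xi-\Xi''$ is block diagonal, and

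$$
\operatorname{rank}\Xi''\le\mu|P|+a'+\sum_sg_s\le\epsilon\mu n+7800a/\epsilon^2 .
$$

Together with step 1, this proves the lemma. ∎

### B. Growth of the number of patterns

**Lemma 5.** *Suppose that every nonempty finite action has at least a fraction $\theta>0$ of illegal points. Take $n'\ge1$ labelled charts of radius $r$ whose roots carry distinct labels. Then the patterns $p_r(v\cdot1)$, over all $v\in B_r$ and all these charts, take at least*

$$
\Big(1+\frac{\theta}{4|B_k|}\Big)^{r/k}n'
$$

*distinct values.*

*Proof.* Say that a point has depth at most $\rho$ if it lies in $B_\rho\cdot1$ in its chart. Let $P_\rho$ be the set of patterns of radius $\rho$ at such points. Then $|P_0|=n'$. Put $\theta'=\theta/(4|B_k|)\le1/4$. It suffices to derive a contradiction from

$$
|P_{\rho+k}|\le(1+\theta')|P_\rho|,\qquad\rho+k\le r .
$$

Every $p\in P_\rho$ is the restriction of some element of $P_{\rho+k}$. Let $X$ be the set of those $p$ for which this element is unique. Since $|P_{\rho+k}|\ge2|P_\rho|-|X|$,

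$$
|X|\ge(1-\theta')|P_\rho|,\qquad|P_{\rho+k}|-|X|\le2\theta'|P_\rho| . \tag{10}
$$

For a generator $g$, consider the pairs $(p_\rho(i),p_\rho(gi))\in X^2$ for which both $i$ and $gi$ have depth at most $\rho+k$. Either entry determines its own extension to radius $\rho+k$, and hence determines the other entry. These pairs therefore form a partial bijection of $X$. Extending each partial bijection to a permutation gives an action of the free group on $X$.

For each $p\in P_\rho$, choose a point $i_p$ of depth at most $\rho$ with pattern $p$. Call $p$ *safe* if $p_\rho(wi_p)\in X$ for all $w\in B_k$. For fixed $w\in B_k$, the map $p\mapsto p_{\rho+k}(wi_p)\in P_{\rho+k}$ is injective, because the larger pattern contains $p$. Exactly $|X|$ elements of $P_{\rho+k}$ restrict to members of $X$. By (10), at most $2\theta'|B_k||P_\rho|$ patterns are unsafe.

Let $p$ be safe. Induction on word length gives $wp=p_\rho(wi_p)$ for all $w\in B_k$. By (2), $wp=p$ holds if and only if $wi_p=i_p$. Since $i_p$ is legal, so is $p$.

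The fraction of illegal points of $X$ is therefore at most $2\theta'|B_k|/(1-\theta')\le2\theta/3$, a contradiction. ∎

## Appendix C. Proof of Theorem 2

### A. Direct part

Take an action on $[n_0]$ with only legal points. Color it greedily with $|B_k|$ colors so that distinct points within distance $k$ have different colors.

For each $t\in[n_0]$, copy the colored set $B_{2r}\cdot t$ injectively into $[N]$, sending $t$ to $1$. Each generator induces a partial bijection of the copy. Extend these to permutations of $[N]$, and color the unused points arbitrarily. The copy of $wt$ is $w\cdot1$ for every $w\in B_{2r}$. Since $r+k\le2r$, the result is a chart $\tau_t$. Let $\pi_t:[N]\to[n_0]$ be a left inverse of the copying map.

The following one-round code has length $n_0$.

1. For every $s\in[n_0]$, node 1 broadcasts the bit
$$W_s=F\big((\mathrm{col}(us),z_{us})_{u\in B_r}\big).$$
2. For every $t$, node 2 broadcasts
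$$\big\langle T_t,\ \big(\mathrm{code}(\tau_t),(x_{\pi_t(i)})_{i\in[N]},(W_{vt})_{v\in B_r}\big)\big\rangle .$$
3. For every $t$, node 3 broadcasts
$$\big\langle T_t,\ \big(0,(y_{\pi_t(i)})_{i\in[N]},0\big)\big\rangle .$$

At time $t$, node 1 outputs $\tau_t$, the labels $\gamma_{t,i}=z_{\pi_t(i)}$, and the sum $\beta_t$ of the two bits received for that time.

In this labelled chart, $F(p_r(v\cdot1))=W_{vt}$. Also $x_s+y_s=e(z_s)$ and $\gamma_{t,1}=z_t$. Hence (5) holds, and each node has sent one bit per letter. For general $n$, repeat the code and ignore the fewer than $n_0$ remaining letters. This proves part 1.

### B. Converse: choice of parameters

Fix $L$. Put $\alpha=1/(2L)$ and $\lambda=2L(L+1)$. Choose $\delta\in(0,1/2)$ with $h_2(\delta)\le\alpha^2$. Let $b=C_0(L+\lambda+1)$, where $C_0$ is the absolute constant found in Subsection D. Note that $b$ and $\delta$ do not depend on $r$.

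Choose a positive multiple $r$ of $k$ such that

$$
\Big(1+\frac{\theta}{4|B_k|}\Big)^{r/k}\frac\delta2\ge6(b+2). \tag{11}
$$

Next put

$$
k_0=\Big\lceil\frac{2N}{\delta}\Big\rceil,\quad k_1=(1+k_0N)k_0|B_r|,\quad\kappa=\frac1{|B_r|(1+k_0N)^3},\quad\epsilon_0=\frac{\kappa}{10k_0}.
$$

Finally, take $m\ge10$ sufficiently large in terms of these constants, and take $F$ from Lemma 3.

Suppose that some code has sum rate at most $L$ and distortion at most $1/2-2\alpha$. By running copies in parallel, we may assume that its length $n$ is arbitrarily large. From now on $z,x,y,T,H,\ell$ denote sequences of length $n$. Let $(\tau_t,\gamma_t,\beta_t)$ be the output at time $t$, and write $\Gamma_t=\Gamma(\tau_t,\gamma_t)$.

### C. From a code to a correlation

Call time $t$ *rooted* if $\gamma_{t,1}=z_t$. For a fixed transcript $\pi$, the outputs of node 1 are functions of $z$. Let $V_\pi$ be the number of times at which these outputs are not rooted but pass the first test in (5).

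Given $z$, each nonrooted time passes independently with probability $2^{-\lambda}$. Thus $\mathbb E\,2^{\lambda V_\pi}\le2^n$. There are at most $2^{Ln}$ transcripts, so the actual count $V$ satisfies $\mathbb E\,2^{\lambda V}\le2^{(L+1)n}$. Jensen's inequality gives $\mathbb EV\le(L+1)n/\lambda=\alpha n$.

Let $Y_t=(-1)^{\beta_t+\langle T_t,\Gamma_t\rangle}$ if $t$ is rooted, and $Y_t=0$ otherwise. The expected number of times with $Y_t=1$ is at least $(1/2+\alpha)n$. Hence $\mathbb E\sum_tY_t\ge2\alpha n$. Using $\ln(1+\alpha Y_t)\ge\alpha Y_t-\alpha^2$ and Jensen's inequality,

$$
\sum_{G\subseteq[n]}\alpha^{|G|}\,\mathbb E\prod_{t\in G}Y_t=\mathbb E\prod_t(1+\alpha Y_t)\ge\exp(\alpha^2n).
$$

The sets with $|G|\le\delta n$ contribute at most $2^{\alpha^2n}$. For large $n$, there is therefore a set $G$ with

$$
|G|>\delta n,\qquad\mathbb E\prod_{t\in G}Y_t\ge2^{-n}.
$$

Split this expectation according to the transcript and $\ell$, which together take at most $2^{(L+\lambda)n}$ values. Keep the largest term, and fix the best value of $H$. The indicator of a transcript is a product of three functions, one of each node's source. We obtain

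$$
\mathbb E_{z,x,T}\Big[A_1(z)\,A_2(x,T)\,A_3(x+e(z),T)\,(-1)^{\langle T,\Gamma(z)\rangle}\Big]\ge\eta:=2^{-(L+\lambda+1)n}. \tag{12}
$$

Here $A_2,A_3$ take values in $\{0,1\}$. The function $A_1$ takes values in $\{0,\pm1\}$ and absorbs the condition $\ell_t=H_te(z_t)$ for all $t$ and the signs $(-1)^{\beta_t}$. It vanishes unless every $t\in G$ is rooted. The vector $\Gamma(z)$ has blocks $\Gamma_t$ for $t\in G$, computed from the fixed transcript, and zero blocks elsewhere.

### D. Linearization

We show that $\Gamma(z)$ is affine in $e(z)$ on a large set. Let $\mathbb T=\mathbb F_2^{qn}$, and define

$$
\nu(\xi,T)=\mathbb E_z\,A_1(z)(-1)^{\langle\xi,e(z)\rangle+\langle T,\Gamma(z)\rangle}.
$$

Expand $A_2$ and $A_3$ in characters of their first argument. By Cauchy–Schwarz and Parseval, $\sum_\xi|\hat A_2(\xi,T)\hat A_3(\xi,T)|\le1$. So (12) gives $\mathbb E_T\max_\xi|\nu(\xi,T)|\ge\eta$.

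Let $\xi(T)$ attain the maximum. The set $\mathcal T=\{T:|\nu(\xi(T),T)|\ge\eta/2\}$ has density at least $\eta/2$. Put

$$
\phi_z(T)=\mathbb 1\{T\in\mathcal T\}\,\operatorname{sgn}\nu(\xi(T),T)\,(-1)^{\langle\xi(T),e(z)\rangle}.
$$

Then $\mathbb E_zA_1(z)\hat\phi_z(\Gamma(z))\ge\eta^2/4$.

Let $(T_1,\dots,T_4)$ be uniform subject to $\sum_iT_i=0$. Let $Q(\zeta)$ be the probability that all $T_i\in\mathcal T$ and $\sum_i\xi(T_i)=\zeta$. Write $\mathrm{bias}(\zeta)=|\mathbb E_z(-1)^{\langle\zeta,e(z)\rangle}|$. Then

$$
(\eta^2/4)^4\le\mathbb E_z\sum_{\Gamma'}\hat\phi_z(\Gamma')^4=\mathbb E_z\,\mathbb E\prod_{i=1}^4\phi_z(T_i)\le\sum_\zeta Q(\zeta)\,\mathrm{bias}(\zeta).
$$

Raising to the fifth power,

$$
(\eta^2/4)^{20}\overset{(a)}{\le}\sum_\zeta Q(\zeta)\,\mathrm{bias}(\zeta)^5\overset{(b)}{\le}Q(0)\sum_\zeta\mathrm{bias}(\zeta)^5\overset{(c)}{\le}2^nQ(0),
$$

where

- step (a) follows from Hölder's inequality and $\sum_\zeta Q(\zeta)\le1$;
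- step (b) follows from Cauchy–Schwarz, since $|\mathbb T|^3Q(\zeta)$ counts the quadruples of $\mathcal S=\{(\xi(T),T):T\in\mathcal T\}$ with sum $(\zeta,0)$;
- step (c) follows from part 2 of Lemma 1, which bounds the sum by $(1+2^{2m}2^{5-5m/2})^n\le2^n$.

Thus $\mathcal S$ has at least $\eta^{O(1)}|\mathcal S|^3$ quadruples summing to zero. Here and in the rest of this subsection, implied constants are absolute. By Lemma 2, there is a subspace $U$ with $|U|\le|\mathbb T|$, one of whose cosets contains at least $\eta_1|\mathbb T|$ points of $\mathcal S$, where $\eta_1=\eta^{O(1)}$.

Distinct points of $\mathcal S$ have distinct second coordinates. Hence the projection of $U$ to $\mathbb T$ has an image of size at least $\eta_1|\mathbb T|$ and a kernel of size at most $1/\eta_1$. Choose a linear section $T\mapsto(MT,T)$ of this projection, and extend $M$ linearly to $\mathbb T$.

On the coset, $\xi+MT$ takes at most $1/\eta_1$ values. So for some $\xi_0$, the identity $\xi(T)=MT+\xi_0$ holds for at least $\eta_1^2|\mathbb T|$ elements of $\mathcal T$. Expanding the square and averaging over $T$,

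$$
\frac{\eta_1^2\eta^2}4\le\mathbb E_T\,\nu(MT+\xi_0,T)^2\le\max_c\Pr\big\{A_1(z)\ne0,\ \Gamma(z)=M^{\top}e(z)+c\big\}.
$$

The left side is at least $\eta^{C_0}=2^{-bn}$ for an absolute constant $C_0$. We have found a set $\mathcal G\subseteq Z^n$ with

$$
\Pr\{\mathcal G\}\ge2^{-bn}, \tag{13}
$$

on which every $t\in G$ is rooted and $\Gamma(z)$ is an affine function of $e(z)$.

### E. Localization

Index the labels by $j=(t,i)\in\mathcal J=G\times[N]$. By (3), on $\mathcal G$ we have

$$
e(\gamma_j(z))=\Lambda_je(z)+\text{const},
$$

where $\Lambda_j$ is block row $j$ of a matrix $\Lambda$ with $2m\times2m$ blocks. We verify the hypothesis of Lemma 4.

Fix $S\subseteq[n]$, and let $z,z'$ be independent. By two applications of Cauchy–Schwarz, the four points

$$
z,\quad(z'_S,z_{S^c}),\quad(z_S,z'_{S^c}),\quad z'
$$

all lie in $\mathcal G$ with probability at least $2^{-4bn}$. Their images under $e$ sum to zero. On this event, so do the four corresponding values of $e(\gamma_j)$.

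Let $\Delta=e(z)+e(z')$, and let $\Delta_S$ be $\Delta$ with the blocks outside $S$ set to zero. By part 1 of Lemma 1, on this event each $j$ satisfies one of

$$
\Lambda_j\Delta_S=0,\qquad\Lambda_j\Delta_{S^c}=0,\qquad\Lambda_j\Delta=0 .
$$

Some fixed choice of one equation for each $j$ holds with probability at least $2^{-4bn}3^{-Nn}$. Conditioning on $z'$ and using part 3 of Lemma 1, this system has rank at most $a=(16b+8N+8)n$. Let $\Theta(S)$ consist of the labels assigned the second or third equation. Both matrices in (8) are submatrices of the system, so (8) holds.

Apply Lemma 4 with $\mu=2m$ and $\epsilon=\epsilon_0/(4N+4)$. Partition $Z^n$ into *cells* by fixing $\Lambda''e(z)$ together with the affine forms that give the first and third parts of $\Gamma_t$ in (3), for $t\in G$. The number of the latter forms per time does not depend on $m$, and neither does $a/n$. For large $m$, the cells are therefore defined by a system of rank at most $\epsilon_0mn$.

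The cells of probability below $2^{-bn-1-\epsilon_0mn}$ have total probability at most $2^{-bn-1}$. By (13), some cell $\mathcal C$ satisfies

$$
\Pr\{\mathcal C\}\ge2^{-bn-1-\epsilon_0mn},\qquad\Pr\{\mathcal G\mid\mathcal C\}\ge2^{-bn-1}. \tag{14}
$$

On $\mathcal G\cap\mathcal C$, each chart $\tau_t$ is constant, and every label has the form

$$
\gamma_j(z)=\psi_j\,e(z_{s(j)})+c_j \tag{15}
$$

for an $m\times2m$ matrix $\psi_j$ and a time $s(j)$. For a root $j=(t,1)$ we take the representation $\gamma_j=z_t$, so that $s(j)=t$ and $\psi_j$ has rank $m$.

From now on, use these fixed charts and formula (15) for all $z\in Z^n$. A *slot* is a pair $\sigma=(t,v)\in G\times B_r$. Let $p^\sigma(z)$ be the pattern of radius $r$ at $v\cdot1$ in chart $t$. The third part of each $\Gamma_t$ is constant on $\mathcal G\cap\mathcal C$, so there are bits $w_\sigma$ with

$$
F(p^\sigma(z))=w_\sigma\qquad\text{for all }z\in\mathcal G\cap\mathcal C\text{ and all slots }\sigma. \tag{16}
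$$

### F. Counting the patterns

Call a time $s$ a *hub* if $s(j)=s$ for more than $k_0$ labels. There are at most $Nn/k_0\le\delta n/2$ hubs. Hence the set $G'$ of nonhubs in $G$ has size at least $\delta n/2$.

For each nonhub $s$, form a graph on the matrices $\{0\}\cup\{\psi_j:s(j)=s\}$, joining two when their difference has rank less than $m/k_0$. Define the *class* of a label $j$ as follows.

- If $s(j)$ is a hub, or $\psi_j$ lies in the component of $0$, the class is a common null symbol.
- Otherwise, the class is the pair consisting of $s(j)$ and the component of $\psi_j$.

A simple path has at most $k_0$ edges, so every matrix in the component of $0$ has rank less than $m$. The roots of the charts indexed by $G'$ therefore have distinct classes.

Suppose that $j$ and $j'$ have different classes. We may assume that the class of $j$ is not null, and we put $s=s(j)$. Then $\gamma_j+\gamma_{j'}$ depends on $e(z_s)$ through $\psi_j$ if $s(j')\ne s$, and through $\psi_j+\psi_{j'}$ otherwise. In both cases the matrix has rank at least $m/k_0$. By part 3 of Lemma 1, for this nonhub $s$ and any values of the other letters,

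$$
\Pr_{z_s}\{\gamma_j=\gamma_{j'}\}\le3\cdot2^{-m/(4k_0)}. \tag{17}
$$

Apply Lemma 5 to the charts indexed by $G'$, labelled by classes. By (11), there is a set $\Omega\subseteq G'\times B_r$ of slots with

$$
|\Omega|\ge6(b+2)n, \tag{18}
$$

any two of which differ, at some position of their patterns, in color or in class.

### G. The cost of distinct patterns

For $I\subseteq\Omega$, put $\chi_I(z)=(-1)^{\sum_{\sigma\in I}F(p^\sigma(z))}$. By (14) and (16),

$$
2^{-bn-1}\le\Pr\big\{F(p^\sigma)=w_\sigma\ \text{for all }\sigma\in\Omega\ \big|\ \mathcal C\big\}\le2^{-|\Omega|}\sum_{I\subseteq\Omega}\big|\mathbb E[\chi_I\mid\mathcal C]\big| .
$$

Since $1-h_2(1/4)>1/6$, the sets with $|I|\le|\Omega|/4$ contribute at most $2^{-|\Omega|/6}$. By (18) this is at most $2^{-bn-2}$. So some $I$ with $|I|>|\Omega|/4\ge n$ has $|\mathbb E[\chi_I\mid\mathcal C]|\ge2^{-bn-2}$.

The indicator of $\mathcal C$ is an average of functions $\pm(-1)^{\langle\zeta,e(z)\rangle}$. By (14), some $\zeta$ satisfies

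$$
\big|\mathbb E_z\,\chi_I(z)(-1)^{\langle\zeta,e(z)\rangle}\big|\ge2^{-2bn-3-\epsilon_0mn}. \tag{19}
$$

We now bound the same quantity from above. For $t\in G$, let $\mathcal V_t=\{s(t,i):i\in[N]\}$ be the set of times used by chart $t$. Join two nonhubs if they lie in a common $\mathcal V_t$. This graph has degree at most $k_0N$.

The slots of $I$ belong to at least $n/|B_r|$ different times of $G'$. Greedily select at least $\kappa n$ of these times at mutual distance at least 4. For each selected $t$, let $\mathcal U_t$ consist of $t$ and its neighbors. The sets $\mathcal U_t$ are disjoint, and no $\mathcal V_{t'}$ meets two of them.

Fix all letters outside these sets. Up to sign, the conditional expectation in (19) is a product over the selected times. The factor for $t$ involves the at most $k_1$ letters in $\mathcal U_t$, and the at most $k_1$ slots $(t',v')\in I$ for which $\mathcal V_{t'}$ meets $\mathcal U_t$. Their patterns are affine maps of these letters.

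We check (6), taking $p^1=p^{(t,v)}$ for a slot $(t,v)\in I$.

- The pattern $p^1$ contains the label $z_t$ at position $v^{-1}$. It therefore takes each value with probability at most $2^{-m}$.
- If another slot $(t',v')$ has $t\notin\mathcal V_{t'}$, its pattern does not depend on $z_t$. It equals $p^1$ with probability at most $2^{-m}$.
- If $t\in\mathcal V_{t'}$, then all nonhubs of $\mathcal V_t\cup\mathcal V_{t'}$ lie in $\mathcal U_t$. The two slots differ somewhere in color or in class. In the first case their patterns are never equal, and in the second case (17) applies.

By Lemma 3, every factor has absolute value at most $2^{-m/(5k_0)}$. The left side of (19) is therefore at most

$$
2^{-\kappa mn/(5k_0)}=2^{-2\epsilon_0mn}.
$$

Comparing with (19) gives $\epsilon_0m\le2b+3$, which is false for large $m$. No such code exists, and $\mathcal I(r,m,\lambda,F)$ is $L$-hard. ∎
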